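# Convergence of Sum of Outer Products Dictionary Learning (SOUP-DIL) – A Short Proof for the $\ell_0$ Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SOUP-DIL algorithm of Ravishankar, Nadakuditi and Fessler learns a synthesis dictionary by exact block coordinate descent on an $\ell_0$ penalized objective. Its main convergence theorem assumes that no accumulation point of the iterates has a tie at the hard threshold. It concludes that all accumulation points are critical and that the differences between successive iterates tend to zero. The original proof identifies the limits of nested subsequences one column at a time. We give a short proof based on one inequality: an update that preserves the support lowers the objective by at least its squared length, and any other update lowers it by at least the current margin from a tie. The proof uses no outside convergence theorem and no subdifferential calculus. It also shows that the support is eventually constant and that the steps are square summable. With a standard theorem on semi-algebraic functions, it further gives convergence of the entire iterate sequence.

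## I. Introduction

Dictionaries in which a given collection of signals is sparse are widely used in denoising and image reconstruction. Learning such a dictionary is a non-convex problem, and its objective is discontinuous when sparsity is measured by counting non-zeros. Even simple learning algorithms can therefore be awkward to analyze. This paper simplifies the analysis of one of them. We begin with the known result and then describe the new argument.

### A. Dictionary Learning and SOUP-DIL

Synthesis dictionary learning approximates a data matrix $Y$ by $DC^T$, where the columns (atoms) of $D$ have unit norm and $C$ is sparse. The SOUP-DIL algorithm of Ravishankar, Nadakuditi and Fessler [1] writes $DC^T=\sum_j d_jc_j^T$ and updates one outer product at a time in closed form. The method was extended to complex data and inverse problems in [2].

The main theorem of [1], Theorem 3 there, concerns runs whose accumulation points have no thresholding ties. Its proof, the simplest one known to us, follows the classical pattern for coordinate descent with unique block minimizers [3]. It first shows that the $\ell_0$ terms converge along convergent subsequences, so that all accumulation points have the same objective value. It then takes a convergent subsequence of the iterates and a further convergent subsequence of their successors. The two limits are identified by induction over the columns, using uniqueness of the block minimizers and a separate limiting argument for unused atoms. Criticality comes from a product formula for subdifferentials [4], and another pair of extractions handles the successive differences.

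Proximal methods for dictionary learning [5] and coordinate descent with a shortened step [6] satisfy a *sufficient decrease* inequality [7]: the objective drops by at least a fixed multiple of the squared step. Exact hard thresholding has no such property in general, because at a tie a coefficient can jump while the objective stays the same.

### B. Contributions

We show that sufficient decrease in SOUP-DIL, after the first sweep, can fail only when the support changes. A support change lowers the objective by at least the margin from a tie. Since the total decrease is finite, infinitely many support changes would produce an accumulation point with a tie. Hence the support freezes, the squared steps are bounded by a telescoping sum, and criticality follows by taking one limit.

This proves the main theorem of [1] under its original hypotheses, with a stronger conclusion. The complete proof consists of Section III, Lemma 1 and Appendix C. It does not need nested subsequences, an induction on limits, uniqueness of block minimizers, or equality of the objective values at accumulation points. We also reprove the two preliminary theorems of [1], although the main proof uses neither. Finally, we deduce convergence of the entire sequence, for which [1] gave numerical evidence. Only this last corollary relies on an outside theorem.

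Several ingredients have precedents. Support stabilization is a familiar step in the analysis of hard thresholding [8]. Closest to our setting, Hazimeh and Mazumder [9] prove it for exact coordinate descent with a fixed dictionary, and their analysis also estimates the decrease when a coefficient is dropped. They allow ties, but add "spacer steps" to the algorithm. Quadratic gain estimates like that of Proposition 2 are standard for power methods and rank-one approximation [10], [11]. Lemma 1 is a known principle (cf. [4], [12]), which [1] also uses to reach criticality. Our contribution is inequality (8) and its use at the first support change of a sweep.

### C. Organization

Section II states the learning problem. Section III recalls the algorithm and bounds the decrease achieved by its steps. Section IV states the convergence results, which are proved in the appendices. Section V concludes.

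## II. Problem Formulation

Fix $Y\in\mathbb R^{n\times N}$ and, as in [1], parameters $L>\lambda>0$. Let $c_j$ and $d_j$ be the columns of $C\in\mathbb R^{N\times J}$ and $D\in\mathbb R^{n\times J}$, and let $\|\cdot\|_0$ count non-zero entries. The learning problem is

$$
\text{(P1)}\qquad \min_{C,D}\ \|Y-DC^T\|_F^2+\lambda^2\|C\|_0\quad\text{s.t.}\quad \|d_j\|_2=1,\ \ \|c_j\|_\infty\le L\ \ \forall j .
$$

Its feasible set is compact. For $z=(C,D)$, let $f(z)$ be the objective of (P1) if $z$ is feasible, and $+\infty$ otherwise. We measure steps in the norm

$$
\|z\|^2=\|C\|_F^2+\lambda^2\|D\|_F^2 .
$$

Let $E_j(z)=Y-\sum_{k\ne j}d_kc_k^T$, and let $B(z)$ be the matrix with columns $E_j(z)^Td_j$. We say that $z$ has a *tie* if some entry of $B(z)$ has magnitude $\lambda$. The *margin* of $z$ is

$$
\gamma(z)=\min_{i,j}\left|\min\{B_{ij}(z)^2,L^2\}-\lambda^2\right| . \tag{1}
$$

The function $\gamma$ is continuous. Since $L>\lambda$, it vanishes exactly at the points that have a tie.

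## III. Algorithm and Properties

### A. Algorithm

SOUP-DIL starts from a feasible $z^0$. It obtains $z^{t+1}$ from $z^t=(C^t,D^t)$ by a *sweep* of inner iterations $j=1,\dots,J$. Inner iteration $j$ replaces the pair $(c,d)=(c_j,d_j)$ of the current point $w$ by a pair $(c^+,d^+)$, and leaves the other columns unchanged.

Put $E=E_j(w)$. As a function of a feasible $j$th pair $(u,e)$, the objective equals a constant plus

$$
g(u,e)=\|u\|_2^2-2e^TEu+\lambda^2\|u\|_0 . \tag{2}
$$

#### 1) Sparse Coding Step

Let $b=E^Td$, and let $p$ be obtained by clipping each entry of $b$ to $[-L,L]$. The new coefficients are

$$
c_i^+=\begin{cases}p_i,&|p_i|\ge\lambda,\\ 0,&|p_i|<\lambda.\end{cases} \tag{3}
$$

Because $L>\lambda$, this is the truncated hard thresholding rule of [1].

**Proposition 1.** *For every $u$ with $\|u\|_\infty\le L$,*

$$
g(u,d)-g(c^+,d)\ \ge\ \begin{cases}\|u-c^+\|_2^2,&\text{if }\operatorname{supp}u=\operatorname{supp}c^+,\\ \gamma(w),&\text{otherwise.}\end{cases} \tag{4}
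$$

*Proof:* If $b_i\ne p_i$, then $|b_i|>L$ and $c_i^+=p_i=L\operatorname{sign}(b_i)$. Hence $(b-p)^T(u-c^+)\le0$, and replacing $b$ by $p$ cannot increase the left side of (4). After this replacement, entry $i$ contributes

$$
\begin{cases}
0,&u_i=0,\ c_i^+=0,\\
(u_i-c_i^+)^2,&u_i\ne0,\ c_i^+\ne0,\\
p_i^2-\lambda^2,&u_i=0,\ c_i^+\ne0,\\
\lambda^2-p_i^2+(u_i-p_i)^2,&u_i\ne0,\ c_i^+=0.
\end{cases}
$$

By (3) and (1), the last two contributions are at least $|p_i^2-\lambda^2|\ge\gamma(w)$. Summing over $i$ gives (4). ∎

#### 2) Dictionary Atom Update Step

Let $h=Ec^+$, and let $v_1$ be the first standard basis vector. The new atom is

$$
d^+=\begin{cases}h/\|h\|_2,&c^+\ne0,\\ v_1,&c^+=0.\end{cases} \tag{5}
$$

**Proposition 2.** *We have*

$$
\|h\|_2\ge\lambda^2\|c^+\|_0, \tag{6}
$$

*so (5) is well defined. For every unit vector $e$,*

$$
g(c^+,e)-g(c^+,d^+)=\|h\|_2\,\|e-d^+\|_2^2 . \tag{7}
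$$

*Proof:* By (3), $b_ic_i^+\ge\lambda^2$ whenever $c_i^+\neq0$. Thus $\|h\|_2\ge d^Th=b^Tc^+\ge\lambda^2\|c^+\|_0$. In both cases of (5) we have $h=\|h\|_2d^+$. The left side of (7) is therefore $2h^T(d^+-e)=\|h\|_2(2-2e^Td^+)$, which equals the right side. ∎

### B. Decrease in One Inner Iteration

Taking $u=c$ and $e=d$ in the propositions shows that neither step increases $f$. After the first sweep, every inner iteration $w\to w^+$ satisfies the sharper bound

$$
f(w)-f(w^+)\ \ge\ \begin{cases}\|w^+-w\|^2,&\text{if }\operatorname{supp}c^+=\operatorname{supp}c,\\ \gamma(w),&\text{otherwise.}\end{cases} \tag{8}
$$

Indeed, if $c=c^+=0$, then the previous sweep set $d=v_1$, so $w^+=w$. In all other cases, add (4) and (7) and use (6).

The two cases in (8) must be distinguished. For example, if $n=N=J=1$ and $Y=\lambda$, the update sends $(c,d)=(0,1)$ to $(\lambda,1)$ without changing $f$.

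## IV. Convergence Analysis

### A. Definitions and Notations

We use the same notion of criticality as [1].

**Definition 1.** Let $f(z)<\infty$. The Fréchet subdifferential $\hat\partial f(z)$ consists of all $\xi$ such that

$$
f(z')\ge f(z)+\langle\xi,z'-z\rangle-o(\|z'-z\|)\quad\text{as }z'\to z,
$$

where the inner product is Euclidean. The subdifferential $\partial f(z)$ consists of all limits of sequences $\xi_k\in\hat\partial f(z_k)$ with $z_k\to z$ and $f(z_k)\to f(z)$. In particular, $\hat\partial f(z)\subseteq\partial f(z)$. The point $z$ is *critical* if $0\in\partial f(z)$.

**Definition 2.** A feasible point is a *columnwise minimizer* if $f$ cannot be lowered by changing a single column of $C$ or a single column of $D$.

**Lemma 1.** *Every columnwise minimizer $z$ is critical.*

*Proof:* Let $z+\delta$ be feasible, and write $\delta=\sum_{k=1}^{2J}\delta_k$, where $\delta_k$ alters only the $k$th of the $2J$ columns. Each $z+\delta_k$ is feasible, and

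$$
f(z+\delta)-f(z)=\sum_k\big[f(z+\delta_k)-f(z)\big]+O(\|\delta\|^2).
$$

This holds because the $\ell_0$ terms on the two sides agree exactly, and the polynomial fitting terms agree to first order. Every bracket is non-negative, and $f=+\infty$ at infeasible points. Hence $0\in\hat\partial f(z)$. ∎

### B. Main Results

Throughout, $\{z^t\}=\{(C^t,D^t)\}$ is generated by SOUP-DIL from a feasible initial point. Theorems 1–3 are numbered as in [1]. The first two make no assumption about ties.

**Theorem 1.** *The iterates are bounded, and $f(z^t)$ decreases monotonically to a finite limit $f^*$. Every accumulation point $z^*$ satisfies $f(z^*)=f^*$.*

*Proof:* See Appendix A. ∎

**Theorem 2.** *If $J=1$, every accumulation point of the iterates is critical.*

*Proof:* See Appendix B. ∎

The main theorem treats any number of atoms.

**Theorem 3.** *Suppose that no accumulation point of $\{z^t\}$ has a tie. Then the following hold.*

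*(a) There is a $t_0$ such that, for $t\ge t_0$, the support of $C^t$ is constant and*

$$
\|z^{t+1}-z^t\|^2\le f(z^t)-f(z^{t+1}). \tag{9}
$$

*Consequently, $\|C^t-C^{t-1}\|_F$ and $\|D^t-D^{t-1}\|_F$ are square summable and tend to zero.*

*(b) Every accumulation point is a columnwise minimizer and a critical point of $f$.*

*Proof:* See Appendix C. ∎

The constant support, inequality (9) and square summability go beyond the statement in [1]. Inequality (9) also brings SOUP-DIL within the framework of [7], with the following consequence.

**Corollary 1.** *Under the hypothesis of Theorem 3, $\sum_t\|z^{t+1}-z^t\|<\infty$, and $\{z^t\}$ converges to a single critical point.*

*Proof:* See Appendix D. ∎

## V. Conclusions

The convergence theorem for SOUP-DIL follows from measuring how much each update lowers the objective. The assumption on ties enters once, to exclude infinitely many support changes. From then on, the exact algorithm satisfies sufficient decrease without a proximal term. We have not addressed the conjecture in [1] that, for continuously distributed data, the accumulation points almost surely have no ties. By Corollary 1, that conjecture would imply almost sure convergence of the entire iterate sequence.

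## Appendix A: Proof of Theorem 1

The iterates are feasible and hence bounded. By Section III-B, the non-negative sequence $f(z^t)$ is non-increasing, so it converges. For $t\ge1$, no entry of $C^t$ has magnitude in $(0,\lambda)$, and this property passes to limits. On matrices with this property,

$$
\|C\|_0=\sum_{i,j}\min\{1,|C_{ij}|/\lambda\}, \tag{10}
$$

which is continuous. Thus $f(z^t)\to f(z^*)$ along any subsequence converging to $z^*$. ∎

## Appendix B: Proof of Theorem 2

Let $\|u\|_\infty\le L$ and $\|e\|_2=1$. For $t\ge1$, Propositions 1 and 2 give

$$
f^*\le f(c^{t+1},d^t)\le f(u,d^t),\qquad f^*\le f(c^t,d^t)\le f(c^t,e).
$$

Let $(c^t,d^t)\to(c^*,d^*)$ along a subsequence. Using (10), we obtain $f^*\le f(u,d^*)$ and $f^*\le f(c^*,e)$. Since $f^*=f(c^*,d^*)$, the limit is a columnwise minimizer, and Lemma 1 applies. ∎

## Appendix C: Proof of Theorem 3

### A. Support Stabilization and Successive Differences

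Put $\Delta_t=f(z^t)-f(z^{t+1})$. Since $f\ge0$ and no step increases it, $\Delta_t\geq 0$ and $\sum_t\Delta_t<\infty$.

For $t\ge1$, let $z^t=w_0,w_1,\dots,w_J=z^{t+1}$ be the points visited in a sweep. Suppose that its first $m$ inner iterations preserve the support, where $0\le m\le J$. They alter disjoint columns, so (8) gives

$$
\|w_m-z^t\|^2=\sum_{j=1}^m\|w_j-w_{j-1}\|^2\le\Delta_t . \tag{11}
$$

If some inner iteration of the sweep changes the support, let $y^t$ be the point from which the first such iteration starts. By (11) and the second case of (8),

$$
\|y^t-z^t\|^2\le\Delta_t\qquad\text{and}\qquad\gamma(y^t)\le\Delta_t .
$$

Suppose that this happens for infinitely many $t$. The corresponding $z^t$ have an accumulation point $z^*$. Since $\Delta_t\to0$ and $\gamma$ is continuous, the two bounds give $\gamma(z^*)=0$, contrary to the hypothesis.

Hence all sufficiently late sweeps preserve the support. For these sweeps, (11) with $m=J$ is (9). Summing over $t$ completes the proof of (a).

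### B. Critical Point Property

Let $z^t\to z^*$ along a subsequence. The point $z^*$ is feasible, and by (a), $z^{t+1}\to z^*$ along the same indices. Fix $j$, a vector $u$ with $\|u\|_\infty\le L$, and a unit vector $e$. In inner iteration $j$ of the sweep from $z^t$ to $z^{t+1}$, Propositions 1 and 2 give

$$
g(c^+,d)\le g(u,d),\qquad g(c^+,d^+)\le g(c^+,e). \tag{12}
$$

Every column used in this iteration comes from $z^t$ or $z^{t+1}$. Thus $E\to E_j(z^*)$, $c^+\to c_j^*$, and $d,d^+\to d_j^*$. Both inequalities in (12) pass to the limit: the first because $\|\cdot\|_0$ is lower semicontinuous, and the second because its $\ell_0$ terms cancel. The limiting inequalities say that $z^*$ is a columnwise minimizer. By Lemma 1, it is critical. ∎

## Appendix D: Proof of Corollary 1

We use the semi-algebraic case of [7, Theorem 2.9], which reads as follows.

*Let $F:\mathbb R^m\to(-\infty,+\infty]$ be proper, lower semicontinuous and semi-algebraic. Suppose that a sequence $\{x^t\}$ and constants $\alpha,\beta>0$ satisfy:*

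1. *$F(x^{t+1})+\alpha\|x^{t+1}-x^t\|_2^2\le F(x^t)$ for all $t$;*
2. *for all $t$, some $\xi\in\partial F(x^{t+1})$ has $\|\xi\|_2\le\beta\|x^{t+1}-x^t\|_2$;*
3. *along some subsequence, $x^t\to x^*$ and $F(x^t)\to F(x^*)$.*

*Then $\sum_t\|x^{t+1}-x^t\|_2<\infty$, the sequence converges to $x^*$, and $0\in\partial F(x^*)$.*

The function $f$ is proper and lower semicontinuous. It is semi-algebraic because its domain is, and because it is polynomial on each of the finitely many support patterns. Our norm is equivalent to the Euclidean norm, so (9) gives condition 1 for $t\ge t_0$. Theorem 1 gives condition 3.

For condition 2, write $f(z)=q(z)+\sum_{k=1}^{2J}r_k(z_k)$. Here $q(z)=\|Y-DC^T\|_F^2$, and $r_k$ contains the penalty and constraint on the $k$th column $z_k$. Let $a^k$ be the point reached just after column $k$ is updated in the sweep from $z^t$ to $z^{t+1}$. By Propositions 1 and 2, that update is an exact minimization. Hence, as $x\to z_k^{t+1}$,

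$$
r_k(x)-r_k(z_k^{t+1})\ge-\langle\nabla_kq(a^k),x-z_k^{t+1}\rangle-O(\|x-z_k^{t+1}\|_2^2).
$$

Sum these inequalities over $k$ and add the Taylor expansion of $q$ at $z^{t+1}$. This shows that the vector $\xi$ with blocks

$$
\xi_k=\nabla_kq(z^{t+1})-\nabla_kq(a^k)
$$

belongs to $\hat\partial f(z^{t+1})$. The gradient of $q$ is Lipschitz on bounded sets, and $\|z^{t+1}-a^k\|\le\|z^{t+1}-z^t\|$. Condition 2 follows, and the quoted theorem applies to $\{z^t\}_{t\ge t_0}$. ∎
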